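# The Price of Server Priority for Age of Information in Discrete-Time Dual-Queue Systems with Freezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual-queue status update system with transmission freezing needs a rule for choosing a server when both are idle. Existing analyses fix a strict priority and favor the faster server. We bound how far this choice can be improved, for independent discrete phase-type service times $T_1,T_2$ and a constant freezing parameter. Mean Age of Information (AoI) is measured on the continuous sawtooth. No randomized or history-dependent selection rule improves on the better strict priority by more than 18.4%, or by more than one slot when both probability mass functions are nonincreasing. However, the better priority can belong to the slower server. For service times of at most $N$ slots, prioritizing the server with the smaller mean loses a worst-case factor $\Theta(N^{1/3})$, and $\Theta(N^{1/9})$ when each rule uses its best freezing parameter. For a stochastically faster server the factors are $\Theta(N^{1/6})$ and $\Theta(N^{1/18})$. Prioritizing the server with the smaller value of $\mathbb E[T_m\min(T_1,T_2)^2]$ is always within an absolute constant of the best rule. With three servers, we construct an example in which a rule that observes only which servers are idle beats every strict priority order by an unbounded factor.

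**Index Terms:** Age of information, transmission freezing, heterogeneous servers, server priority, lower bounds.

## I. Introduction

A monitor that tracks a physical process can be kept fresher by sending updates over several paths. Freshness is commonly measured by the Age of Information (AoI), which is the age of the newest sample at the monitor [1]. Sending as early as possible, called the zero-wait policy, need not minimize AoI even for one server [2]. The mean AoI of two exponential servers under zero-wait was derived in [3]. Akar and Ulukus [4] introduced freezing for this system, where each transmission start blocks further starts for some time. Their policy uses the faster server when both are idle.

The choice among idle servers has a long history in loss systems. With exponential service, choosing the fastest idle server minimizes losses [5], [6]. This can fail for other service distributions [7], [8], so the qualitative possibility that a slower server should go first is due to that literature. For AoI, near-optimal scheduling on identical servers is treated in [9], and traffic splitting between heterogeneous queues in [10]. Age-dependent selection among heterogeneous servers, used one at a time, is studied in [11].

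The closest work is that of Feng, Akar, Chen, and Motani [12]. They obtain the exact AoI distribution of a discrete-time dual-queue (DTDQ) system with discrete phase-type (DPH) service times, freezing for $k$ slots, and a strict priority. Their numerical results suggest giving priority to the server with greater capacity, and they propose more flexible priorities, such as random ones, as future work. We know of no earlier bound on the gain from flexible priority, or on the loss from favoring the faster server, in this system.

Our contributions are the following.

1. We prove a lower bound on the mean AoI of every causal selection rule with a given freezing parameter. It limits the gain over the better strict priority to 18.4%, and to $1/e$ of a slot for geometric service times.
2. We give a priority index, independent of $k$, that is within an absolute constant of the best selection rule for all DPH service times and all $k\ge1$.
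3. For service times of at most $N$ slots, we determine the worst-case loss from prioritizing the faster server up to constant factors. The loss is unbounded in $N$, even if that server is stochastically faster and $k$ is optimized.
4. We show that faster-first is not always exactly optimal for geometric servers, and that with three servers the gain from flexible priority is unbounded.

Section II describes the model. Section III bounds the gain of flexible priority, and Section IV bounds the price of strict priority. Section V contains the examples, and Section VI concludes.

## II. System Model and Preliminaries

We use the model of [12]. There are two non-preemptive servers $S_1,S_2$, and we write $\bar m=3-m$. All service times are independent. Those on $S_m$ are distributed as a positive integer DPH variable $T_m$, a class that includes every distribution with finite support.

Fix an integer $k\ge1$. The system starts empty, and packet $0$ starts at $g_0=0$. Each later packet is generated and started at the first time, at least $k$ slots after the previous start, at which a server is idle. Let $T^{(i)}$ be the service time of packet $i$. Let $R_i\ge0$ be the remaining service time on the other server at its start $g_i$. The *gap* started by packet $i$ has length

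$$X_{i+1}=g_{i+1}-g_i=\max\{k,\min(T^{(i)},R_i)\}.\tag{1}$$

If both servers are idle at a start, a *selection rule* $\pi$ picks one. It may randomize and use the entire past, but it cannot see future service times or postpone the start.

For real $t$, let $\Delta(t)$ be the age of the newest received sample, with $\Delta(0)=0$. The mean AoI is

$$J_\pi(k)=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\Delta(s)\,ds .$$

This equals the slotted mean of [12] plus $1/2$. Both are at least $1$, so the convention affects neither differences nor orders of magnitude. We write $J_m(k)$ for strict $S_m$ priority and $J^{\rm opt}(k)=\inf_\pi J_\pi(k)$. The notation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.

The *rate* of a sequence $\xi_i$ is $\limsup_t t^{-1}\mathbb E\sum_{g_i\le t}\xi_i$. DPH tails are geometrically bounded, so the boundary terms below are $O(\log^2t)$ and do not affect rates. Under strict priority the system is a finite Markov chain, and the upper limits are limits. Let $\Psi$ be the rate of $X_i^2$, and $\Lambda_m$ the rate of starts on $S_m$.

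Let $D_i$ be the time from $g_i$ until some packet with index at least $i$ is received. The next lemma is a form of the usual area decomposition of AoI [1].

**Lemma 1.** *For every rule, $J_\pi$ is the rate of $X_i^2/2+X_iD_i$, and*

$$k/2\le\Psi/2\le J_\pi\le5\Psi/2.\tag{2}$$

*Proof.* The area under $\Delta$ is the area of the set of pairs $s\le t$ such that no packet generated in $[s,t]$ has been received by $t$. For $s\in(g_{i-1},g_i]$, the section of this set has length $g_i-s+D_i$. Integrating over $s$ gives $X_i^2/2+X_iD_i$.

When packet $i+2$ starts, packet $i$ or $i+1$ has been received. Hence $D_i\le X_{i+1}+X_{i+2}$, and the rate of $X_iD_i$ is at most $2\Psi$. Finally, $X_i\ge k$ gives $\Psi\ge k$. ∎

Put $Y_m=\max(T_m,k)$ and $M_m=\mathbb EY_m$. The *holding interval* of packet $i$ is $[g_i,\,g_i+\max(T^{(i)},k))$. We use three consequences of (1).

- **(P1)** Holding intervals on one server are disjoint. By Wald's identity, they occupy a fraction $\rho_m=\Lambda_mM_m\le1$ of the time.
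- **(P2)** A gap lies in the holding interval of the packet that starts it. A gap longer than $k$ also lies in the holding interval of an earlier packet on the other server, which we call its *older packet*.
- **(P3)** Under $S_m$ priority, $S_m$ receives a packet within $k$ slots after each of its holding intervals ends. Hence $\rho_m\ge1/2$.

## III. Cycle Decomposition and the Gain of Flexible Priority

A *cycle* runs from a start at which both servers are idle to the next such start. It has type $m$ if its first packet is sent on $S_m$. The rule makes no decision inside a cycle, so the cycles of each type can be drawn in advance as an i.i.d. sequence.

For a type-$m$ cycle, let $L_m$ be its mean length and $G_m$ its last gap. Let $C_m$ be the sum of $X^2/2$ over its gaps and of $X_iD_i$ over its packets other than the first. All packets of a cycle are received by its end, so $C_m$ depends only on that cycle. For the first packet, $D_i$ has mean

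$$d_m=\mathbb E\min(T_m,\,k+T_{\bar m}).$$

Both $d_1$ and $d_2$ lie between $\mathbb E\min(T_1,T_2)$ and this value plus $k$, so $|d_1-d_2|\le k$.

The only cost linking two cycles is the last gap of one multiplied by the first $D_i$ of the next. That gap exceeds $k$ only if both servers finish in the same slot after the freeze has ended.

**Theorem 1.** *Let $\eta=\max_{m,t}(t-k)^+\Pr(T_m=t)$. Then*

$$J^{\rm opt}\ge\sqrt{2/3}\,\min(J_1,J_2)\qquad\text{and}\qquad J^{\rm opt}\ge\min(J_1,J_2)-\eta.\tag{3}$$

*Moreover, $\eta\le1$ if both probability mass functions are nonincreasing on $\{1,2,\ldots\}$, and $\eta\le1/e$ if both are geometric.*

*Proof.* First suppose that cycles of both types end almost surely. Their lengths then have all moments, because the chain is finite. By Lemma 1 and the renewal reward theorem,

$$J_m=\mathbb E[C_m+G_md_m]/L_m.\tag{4}$$

Label the servers $a,b$ so that $\delta=d_b-d_a\in[0,k]$. Under any rule, replacing the first $D_i$ of a type-$m$ cycle by $d_m$ leaves the expected cost unchanged. The preceding gap $G$ is at least $k$, so

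$$Gd_m\ge Gd_a+k(d_m-d_a).$$

Charge the first term to the preceding cycle and the second to the new cycle. A type-$a$ cycle is then charged $C_a+G_ad_a$ in total. A type-$b$ cycle is charged $C_b+G_bd_b-\delta(G_b-k)$. The strong law for the two sequences of cycles, followed by Fatou's lemma, gives

$$J_\pi\ge\min\left\{J_a,\;J_b-\frac{\delta\,\mathbb E[G_b-k]}{L_b}\right\}.\tag{5}$$

Suppose $G_b=(1+v)k$ with $v>0$. The last packet $i$ of the cycle has $T^{(i)}=R_i=G_b$. It is not the first packet, and $D_i=G_b$. Thus $C_b\ge(k+G_b)^2/2$. Since $d_b\ge\delta$ and $\delta\le k$,

$$\frac{\delta(G_b-k)}{C_b+G_bd_b}\le\frac{2v}{v^2+6v+6}\le\frac1{3+\sqrt6}=1-\sqrt{2/3}.$$

With (4) and (5), this proves the first bound.

The quantity $G_b-k$ is the sum of $(R_i-k)^+\mathbf 1\{T^{(i)}=R_i\}$ over the packets of the cycle. Given $R_i$ and the past, each term has mean at most $\eta$. The mean number of packets is at most $L_b/k$. Hence $\delta\,\mathbb E[G_b-k]/L_b\le\eta$, which proves the second bound.

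Now suppose that cycles of some type are infinite with positive probability. Only finitely many cycles of that type can start. So the system either enters an infinite cycle or eventually uses only the other type. Conditional on entering an infinite type-$m$ cycle, the limiting average age has mean $J_m$, because the type is chosen before the cycle is observed. The mean limiting average is therefore a convex combination of $J_1$ and $J_2$. Fatou's lemma gives $J_\pi\ge\min(J_1,J_2)$.

Finally, a nonincreasing mass function satisfies $t\Pr(T_m=t)\le1$, and a geometric one satisfies $(t-1)p(1-p)^{t-1}\le1/e$. ∎

Section V-B shows that the gain from randomization can be strictly positive. We do not claim that $\sqrt{2/3}$ is the best constant.

## IV. Bounds on the Mean AoI and the Price of Strict Priority

By Theorem 1, the main decision is which server receives strict priority. Let $V=\min(Y_1,Y_2)$ and define

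$$w_m=\frac{\mathbb E[Y_mV^2]}{M_1M_2},\qquad Z=\frac{\mathbb E[Y_1Y_2V]}{M_1M_2}.$$

Equivalently, $Z=\mathbb E\min(\hat Y_1,\hat Y_2)$ for independent variables with $\Pr(\hat Y_m=y)=y\Pr(Y_m=y)/M_m$. Since $Y_1Y_2V=\max(Y_1,Y_2)V^2$,

$$\max(k,w_1,w_2)\le Z\le w_1+w_2.\tag{6}$$

### A. A Priority Index

**Lemma 2.** *Suppose a packet on $S_m$ has a holding interval of length $y$. Conditional on $y$, the past, and the other server's remaining service time, the squared gaps that start in this interval have expected sum at least*

$$\frac{y\,h(y)}{10},\qquad\text{where }h(y)=\frac{\mathbb E[\min(Y_{\bar m},y)^2]}{M_{\bar m}}\le y .$$

*Proof.* Place the start at time $0$, and write $\max(k,R)=ry$ for the other server's remaining time $R$. The first gap is $y\min(r,1)$.

If $r<1/2$, the other server receives packets at $s_1=ry$ and at $s_{j+1}=s_j+Y'_j$, as long as these times are below $y$. Here the $Y'_j$ are independent copies of $Y_{\bar m}$. Let $\nu$ count the $s_j$ below $y/2$. Wald's identity gives $\mathbb E\nu\ge(1/2-r)y/M_{\bar m}$. Each of these $\nu$ gaps is at least $\min(Y'_j,y-s_j)\ge\min(Y'_j,y)/2$.

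By Wald's identity again, the expected sum is at least

$$y\,h(y)\left[\min(r,1)^2+\tfrac14\left(\tfrac12-r\right)^+\right]\ge\tfrac7{64}\,y\,h(y).\qquad∎$$

**Theorem 2.** *Every selection rule satisfies $J_\pi\le28Z$. Strict priority satisfies*

$$J_m\ge\frac1{40}\max\{w_m,\;\theta_mw_{\bar m}\},\qquad\theta_m=1-\frac{k}{M_m}.\tag{7}$$

*Proof.* By (P1), Lemma 2, and (2), we have $J_m\ge\rho_jw_j/20$ for $j=1,2$. By (P3), $\rho_m\ge1/2$. By (P2), every part of a holding interval of $S_m$ beyond its first $k$ slots is covered by holding intervals of $S_{\bar m}$. Thus $\rho_{\bar m}\ge\Lambda_m(M_m-k)\ge\theta_m/2$, which proves (7).

For the upper bound, choose medians of $\hat Y_1$ and $\hat Y_2$. Let $\kappa\ge k$ be the larger one, belonging to $\hat Y_j$. Then

$$\mathbb E\min(\hat Y_{\bar j},\kappa)\le2Z,\qquad\mathbb E\min(Y_m,\kappa)\ge M_m/2\quad(m=1,2).$$

We divide the gaps into three classes.

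*Gaps equal to $k$.* These contribute at most $k\le Z$ to $\Psi$.

*Gaps in $(k,\kappa]$.* Each lies in a holding interval of $S_{\bar j}$. Those inside an interval of length $y$ have squares summing to at most $y\min(y,\kappa)$. By (P1), their contribution is at most $\mathbb E\min(\hat Y_{\bar j},\kappa)\le2Z$.

*Gaps longer than $\kappa$.* Charge each to its older packet. Suppose that packet is on $S_m$ and has holding length $y>\kappa$. Let $\nu$ packets, with holding lengths $Y'_l$, start on $S_{\bar m}$ during its interval. By (P1), $\sum_{l\le\nu}\min(Y'_l,y)\le2y$, so Wald's identity gives $\mathbb E\nu\le4y/M_{\bar m}$. The charge is at most $\sum_{l\le\nu}\min(Y'_l,y)^2$, whose mean is at most $4yh(y)$. This class contributes at most $4w_1+4w_2\le8Z$.

Hence $\Psi\le11Z$, and (2) completes the proof. ∎

**Corollary 1.** *Let $V_0=\min(T_1,T_2)$. If*

$$\mathbb E[T_1V_0^2]\le\mathbb E[T_2V_0^2],\tag{8}$$

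*then $J_1(k)\lesssim J^{\rm opt}(k)$ for every $k\ge1$. Condition (8) holds if $\mathbb E[T_1-x\mid T_1>x]\le\mathbb E[T_2-x\mid T_2>x]$ for all $x\ge0$ at which both sides are defined.*

*Proof.* Splitting on whether $V_0>k$ gives

$$\mathbb E[Y_1V^2]\le\mathbb E[T_1V_0^2]+k^2M_1\le\mathbb E[Y_2V^2]+k^2M_1 .$$

Thus $w_1\le w_2+k$. By (2), (6), and (7), $Z\le2w_2+k\le82J_2$. Theorems 1 and 2 now give the first claim. The second follows from

$$\mathbb E[(T_1-T_2)V_0^2]=\int_0^\infty2x\Pr(V_0>x)\,\mathbb E[T_1-T_2\mid V_0>x]\,dx$$

and the independence of $T_1$ and $T_2$. ∎

The index favors the server that recovers sooner when both have been busy for a long time. We have not optimized the constant, and the one given by this proof is large.

### B. The Worst-Case Price

For a class of pairs $(T_1,T_2)$ supported on $\{1,\ldots,N\}$, define

$$\Gamma(N)=\sup_{T_1,T_2}\;\sup_{k\ge1}\frac{J_1(k)}{J^{\rm opt}(k)},\qquad\Gamma^*(N)=\sup_{T_1,T_2}\frac{\inf_{k\ge1}J_1(k)}{\inf_{k\ge1}J^{\rm opt}(k)}.$$

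Thus $\Gamma$ is the price of $S_1$ priority at a common freezing parameter, and $\Gamma^*$ is its price when the parameter is optimized separately for each rule.

**Theorem 3.** *Up to absolute constant factors, $\Gamma(N)$ and $\Gamma^*(N)$ are as in Table I.*

**Table I. Worst-case price of $S_1$ priority**

| Assumption | $\Gamma(N)$ | $\Gamma^*(N)$ |
|---|---|---|
| None | $N^{1/3}$ | $N^{1/6}$ |
| $\mathbb ET_1\le\mathbb ET_2$ | $N^{1/3}$ | $N^{1/9}$ |
| $\Pr(T_1>x)\le\Pr(T_2>x)$ for all $x$ | $N^{1/6}$ | $N^{1/18}$ |
| Condition (8) | $1$ | $1$ |

*Proof.* The last row is Corollary 1. The lower bounds in the other rows are proved in Section V-A. For the upper bounds, Theorem 1 allows us to compare with $J_2$ in place of $J^{\rm opt}$.

Fix $k$, and put $J=J_2(k)$ and $\theta=\theta_2$. If $Z\le160J$, then $J_1(k)\lesssim J$ and there is nothing to prove. Assume $Z>160J$, which forces $N>k$. By (7), $w_2\le40J\le Z/4$, so (6) gives $w_1\ge3Z/4$. Applying (7) again,

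$$\theta\le\frac{160J}{3Z}\le\frac13,\qquad\text{and so}\qquad M_2\le2k\le4J.\tag{9}$$

*Common freezing parameter.* Let $B=\sup_xx\Pr(\hat Y_1>x)\le N$, and let $u\ge1$. If $Y_1\le uY_2$, then $Y_1Y_2V\le uY_2V^2$. Otherwise $V=Y_2$, and

$$Y_1Y_2V=kY_1Y_2+(Y_2-k)Y_1Y_2 .$$

For the last term, condition on $Y_2=y$ and use $y\,\mathbb E[Y_1;Y_1>uy]\le M_1B/u$. This yields

$$Z\le uw_2+k+\theta B/u .$$

Take $u=Z/(160J)$. The first two terms sum to at most $Z/2$, so $Z^2\lesssim\theta BJ$. Combining this with (9),

$$Z/J\lesssim(B/J)^{1/3}.\tag{10}$$

Since $J\ge1$ and $J_1(k)\le28Z$, we obtain $\Gamma(N)\lesssim N^{1/3}$.

Under the stochastic order, $M_1\le M_2\le2k$, so

$$w_2\ge\frac{x^3\Pr(Y_1>x)^2}{4k^2}\quad\text{for all }x>0 .$$

Integrating the resulting tail bound gives $\mathbb E[Y_1;Y_1>x]\le6k\sqrt{w_2/x}$. Hence $B\le6\sqrt{w_2N}\lesssim\sqrt{JN}$, and (10) gives $Z/J\lesssim N^{1/6}$.

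*Optimized freezing parameter.* For an integer $K\ge k$, write $Z^{(K)}$ and $M_m^{(K)}$ for the quantities defined with $K$ in place of $k$. Splitting on whether $V_0>K$ gives

$$Z^{(K)}\le K+Z\,\frac{M_1}{M_1^{(K)}}\,\frac{M_2}{M_2^{(K)}}.$$

We have $M_m^{(K)}\ge\max(K,M_m)$. By (9), $Z^{(K)}\le K+4ZJ/K$. The choice $K=\lceil(ZJ)^{1/2}\rceil$ gives $J_1(K)/J\lesssim(Z/J)^{1/2}$.

If $\mathbb ET_1\le\mathbb ET_2$, then also $M_1\le k+M_2\le6J$, so $Z^{(K)}\le K+24ZJ^2/K^2$. The choice $K=\lceil(ZJ^2)^{1/3}\rceil$ gives $J_1(K)/J\lesssim(Z/J)^{1/3}$.

Both choices satisfy $K\ge2J\ge k$. Substituting the bounds on $Z/J$ and minimizing over $k$ proves the upper bounds on $\Gamma^*$. ∎

## V. Examples

### A. Service Times Attaining the Worst Case

Let $n\ge2$ be an integer and consider the pairs in Table II. In Example A, $S_1$ has the smaller mean. In Example C, it is stochastically faster.

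**Table II. Extremal service times**

| | $N$ | $T_1$ | $T_2$ |
|---|---|---|---|
| A | $n^3$ | $n^3$ w.p. $n^{-3}$, else $1$ | $n^2$ w.p. $n^{-3}$, else $2$ |
| B | $n^3$ | $n^3$ w.p. $n^{-2}$, else $n$ | $n^2$ w.p. $n^{-3}$, else $2$ |
| C | $n^6$ | $n^6$ w.p. $n^{-9}$, else $1$ | $n^6$ w.p. $n^{-9}$, $n^5$ w.p. $n^{-6}$, else $2$ |

In each example, a very long service on $S_1$ leaves the monitor exposed to the shorter stalls of $S_2$. Under $S_2$ priority, $S_1$ is used only during those stalls, so its very long services become rarer by a factor of order $n$.

*Upper bound for $S_2$ priority.* Take $k=2$, and let $y_0$ be the smallest value of $Y_1$. Server $S_1$ receives packets only inside holding intervals of $S_2$ of length $y>2$. Each such interval has $y\ge y_0$ and contains at most $2y/y_0$ starts on $S_1$. Since $\Lambda_2\le1/2$,

$$\Lambda_1\le\mathbb E[Y_2;Y_2>2]/y_0 .$$

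A holding interval of $S_1$ of length $y$ contains at most $y$ starts on $S_2$. Charging every gap longer than $2$ to its older packet, as in Theorem 2, gives

$$\Psi\le2+\frac{\mathbb E[Y_2V^2]+\mathbb E[Y_2;Y_2>2]\;\mathbb E[Y_1V^2]}{y_0}.\tag{11}$$

Direct computation gives Table III. Substituting into (11) shows that $J_2(2)\lesssim1$ in all three examples.

**Table III. The quantities in (11)**

| | $y_0$ | $\mathbb E[Y_2;Y_2>2]$ | $\mathbb E[Y_2V^2]$ | $\mathbb E[Y_1V^2]$ |
|---|---|---|---|---|
| A | $2$ | $1/n$ | $\le13$ | $\le12+n$ |
| B | $n$ | $1/n$ | $\le8+2n$ | $\le2n(4+n)$ |
| C | $2$ | $\le2/n$ | $\le14$ | $\le12+2n$ |

*Lower bound for $S_1$ priority.* Let $k\ge1$ be arbitrary. In Examples A and C, $\mathbb E[Y_1V^2]\ge\mathbb E[T_1V_0^2]\ge n$ and $M_m\le4k$. By (2) and (7),

$$J_1(k)\gtrsim\max(k,\;n/k^2).$$

Therefore $J_1(2)\gtrsim n$ and $\inf_kJ_1(k)\gtrsim n^{1/3}$.

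In Example B, $\mathbb E[Y_1V^2]\ge n^2$, $M_1\le k+2n$, and $M_2\le4k$. Therefore

$$J_1(k)\gtrsim\max\left(k,\;\frac{n^2}{k(k+2n)}\right)\gtrsim n^{1/2}.$$

Taking the largest $n$ allowed by $N$ proves all remaining lower bounds in Theorem 3. ∎

### B. Geometric Service Times

For geometric servers, condition (8) selects the faster one. Even here, that choice is not always exactly optimal.

**Proposition 1.** *Fix $a_1>a_2>0$ with $a_1+a_2=1$, and fix $k$. Let $T_m$ be geometric with parameter $p_m=\varepsilon a_m$. For all sufficiently small $\varepsilon$:*

1. *If $k\ge3$, then $J_2<J_1$.*
2. *If $k=2$ and $a_1/a_2>1+\sqrt2$, then some i.i.d. random priority is strictly better than both strict priorities.*

*Proof.* Put $r_m=1-p_m$, $q_m=r_m^k$, $\mu=1-r_1r_2$, and $\beta=a_1-a_2$. A type-$m$ cycle contains a second packet with probability $q_m$. By memorylessness, the law of the subsequent starts and completions does not depend on $m$. Such a cycle ends with a gap longer than $k$ with probability

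$$\tau=\frac{q_1q_2p_1p_2/\mu}{q_1q_2p_1p_2/\mu+(1-q_1)(1-q_2)}=1-k^2\varepsilon+O(\varepsilon^2).$$

Thus $\mathbb EG_m=k+q_m\tau/\mu$. For a packet started on $S_m$ while the other server is busy, $D_i$ has mean $e_m=d_m+q_1q_2p_{\bar m}r_m/\mu^2$. Also, $d_2-d_1$ is the mean of $T_2-T_1$ clipped to $[-k,k]$, so

$$\delta=d_2-d_1=\sum_{j=1}^k\frac{p_1r_2^j-p_2r_1^j}{\mu}=\frac{k(p_1-p_2)}{\mu}+O(\varepsilon^2).$$

A cycle has on average $\Theta(1/\varepsilon)$ gaps that start with both servers busy. Scaled by $\varepsilon$, each is asymptotically a unit exponential. Independently of its length in the limit, it is followed by a packet on $S_m$ with probability $a_m$. Since $\varepsilon e_m\to1+a_{\bar m}$ and $\varepsilon d_m\to1$, (4) gives $\varepsilon J_1\to2+2a_1a_2$. This agrees with the zero-wait value in [3].

Let $F_m=\mathbb E[C_m+G_md_m]-J_1L_m=L_m(J_m-J_1)$. For some $U$ that does not depend on $m$,

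$$F_m=k^2/2-kJ_1+(k+q_m\tau/\mu)d_m+q_m(ke_{\bar m}+U).$$

Eliminating $U$ with $F_1=0$ gives

$$\frac{F_2}{q_2}=k\Big(\frac1{q_1}-\frac1{q_2}\Big)\Big(J_1-d_1-\frac k2\Big)+k\delta\Big(\frac1{q_2}-1\Big)+\frac{\tau\delta-kq_1q_2(p_1-p_2)/\mu}{\mu}.$$

The three terms tend to $k^2\beta(1+2a_1a_2)$, $0$, and $k^2\beta(1-k)$. Hence

$$F_2\to k^2\beta\,(2+2a_1a_2-k).$$

The limit is negative for $k\ge3$, which proves the first claim. It is positive for $k=2$, so there $J_1<J_2$.

If $S_2$ is chosen independently with probability $p$, the renewal reward theorem gives

$$\big((1-p)L_1+pL_2\big)(J_\pi-J_1)=pF_2-p(1-p)(\mathbb EG_2-\mathbb EG_1)\delta .$$

For $k=2$, the right side tends to $4\beta p\,[\,2a_1a_2-(1-p)\beta\,]$. This is negative for small fixed $p$ when $2a_1a_2<\beta$, that is, when $a_1/a_2>1+\sqrt2$. ∎

These improvements are only of order $\varepsilon^2$ slots.

### C. Three Servers

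With three servers, packets start under the same freezing constraint, and a strict order sends each packet to its highest-ranked idle server. Theorem 1 then has no analogue with any constant.

**Theorem 4.** *Let all service times equal $1$, except that*

$$\Pr(T_1=n^6)=n^{-7},\quad\Pr(T_2=n^8)=n^{-9},\quad\Pr(T_3=n^5)=n^{-6},\quad\Pr(T_3=n^{11})=n^{-12}.$$

*For large $n$, every strict order has mean AoI $\gtrsim n^{1/6}$ for every $k\ge1$. With $k=1$, the following rule has mean AoI at most $53$: use the order $(S_1,S_2,S_3)$ when $S_2$ is idle, and prefer $S_3$ to $S_1$ when $S_2$ is busy.*

*Proof.* Now $D_i\le X_{i+1}+X_{i+2}+X_{i+3}$, so the proof of Lemma 1 gives $k/2\le\Psi/2\le J_\pi\le7\Psi/2$. Call a packet with service time $n^j$ a *$j$-packet*.

*The flexible rule.* At most one packet starts per slot. Server $S_2$ is used only during 6-packets, and $S_3$ only during 8-packets. Thus $\Lambda_2\le n^{-1}$ and $\Lambda_3\le n^{-2}$. So 8-packets have rate at most $n^{-10}$, and 11-packets have rate at most $n^{-14}$. A gap longer than $1$ requires long packets on all three servers, and there are two cases.

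First, $S_3$ may be serving an 11-packet. During that service, $S_1$ serves 6-packets for at most $n^6+n^{10}\le2n^{10}$ slots on average. Hence at most $1+2n\le3n$ 8-packets overlap it on average. Each overlap lasts at most $n^8$ slots and meets at most $1+n\le2n$ 6-packets on average. The squared gaps inside one 6-packet sum to at most $n^{12}$. The contribution to $\Psi$ is at most $n^{-14}\cdot3n\cdot2n\cdot n^{12}=6$.

Second, $S_3$ may be serving a 5-packet. Take the service of one 8-packet as a window. In it, $S_3$ serves 5-packets for at most $n^5+n^7\le2n^7$ slots on average, and $S_1$ is used only when $S_3$ is busy. A 6-packet that overlaps a 5-packet in the window must therefore be of one of three kinds:

- It starts during a 5-packet. There are at most two of these on average.
- It is in service when the window begins. There is at most one.
- It is in service when an 11-packet ends in the window. There is at most one.

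From the stated moment on, each overlaps at most $1+n^6n^{-6}=2$ 5-packets on average. The squared gaps in one such overlap sum to at most $n^{10}$. The contribution is at most $n^{-10}\cdot4\cdot2\cdot n^{10}=8$.

Including the unit gaps, $\Psi\le15$, so the mean AoI is at most $53$.

*Strict orders.* We may assume $k\le n$. Then $M_m\le4k$ and $\mathbb E(T_m-k)^+\ge1/(2n)$ for every $m$.

Consider a window of length $y$ that is either the service of one packet or the initial interval $[0,y)$. In the former case, exclude the server carrying that packet. Let $S_m$ and $S_j$ rank first and second among the remaining servers. For large $n$, two estimates hold.

(i) If $T_m\le y/n$ surely, then $S_m$ receives $\gtrsim y/k$ packets on average in the first quarter of the window. Indeed, its first start occurs within $y/n+k$ slots. As in (P3), each later start occurs within $k$ slots of the end of its previous holding interval. Wald's identity gives the estimate.

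(ii) If also $T_j\le y/n^3$ surely, then $S_j$ receives $\gtrsim y/(nk^2)$ packets on average in the first half. Indeed, the packets in (i) leave $S_m$ with more than $k$ slots of remaining service for an expected time $\gtrsim y/(nk)$. At each such time, $S_j$ is busy or receives a packet within $k$ slots. Its initial packet covers at most $y/n^3=o(y/(nk))$ of this time. Each new packet covers at most $M_j+k\le5k$ on average.

Letting $y\to\infty$ shows that each of the two highest-ranked servers has start rate $\gtrsim1/(nk^2)$. Also, Lemma 2 applies to two of the servers whenever the third is busy throughout the holding interval concerned.

Suppose $S_3$ is not last. Then 11-packets have rate $\gtrsim n^{-13}/k^2$. By (i) and (ii), the first half of each contains $\gtrsim n/k^2$ starts of 8-packets on average. By Lemma 2 for $S_2$ and $S_1$, each of these contributes $\gtrsim n^8\cdot n^5/k$. Thus $\Psi\gtrsim n/k^5$.

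Suppose $S_3$ is last. Then 8-packets have rate $\gtrsim n^{-10}/k^2$. By (i), the first half of each contains $\gtrsim n/k$ starts of 6-packets on average. By Lemma 2 for $S_1$ and $S_3$, each contributes $\gtrsim n^6\cdot n^4/k$. Thus $\Psi\gtrsim n/k^4$.

In both cases the mean AoI is $\gtrsim\max(k,n/k^5)\ge n^{1/6}$. ∎

## VI. Conclusions

We studied server selection in the DTDQ system with DPH service times and constant freezing. Random or adaptive priority improves on the better strict priority by at most 18.4%, and by at most one slot for nonincreasing mass functions. The choice between the two strict priorities can matter much more. Favoring the faster server can lose an unbounded factor, whose worst-case order we determined for bounded service times, while the index (8) always stays within a constant. With three servers, no choice of strict order has such a guarantee.

The extremal examples have highly variable service times, so they do not conflict with the numerical findings of [12]. The best constants in Theorem 1 and Corollary 1 remain open, as does an index rule for three or more servers.

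## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[2] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, pp. 7492–7508, 2017.

[3] Z. Chen, D. Deng, H. H. Yang, N. Pappas, L. Hu, Y. Jia, M. Wang, and T. Q. S. Quek, "Analysis of Age of Information in dual updating systems," *IEEE Trans. Wireless Commun.*, vol. 22, no. 11, pp. 8003–8019, 2023.

[4] N. Akar and S. Ulukus, "Age of Information in a single-source generate-at-will dual-server status update system," *IEEE Trans. Commun.*, 2025, arXiv:2404.01229.

[5] C. Derman, G. J. Lieberman, and S. M. Ross, "On the optimal assignment of servers and a repairman," *J. Appl. Probab.*, vol. 17, 1980.

[6] S. M. Ross, "Optimal server selection in a queueing loss model with heterogeneous exponential servers, discriminating arrivals, and arbitrary arrival times," *J. Appl. Probab.*, vol. 51, no. 3, pp. 880–884, 2014.

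[7] K. Seth, "Optimal service policies, just after idle periods, in two-server heterogeneous queuing systems," *Oper. Res.*, vol. 25, 1977.

[8] R. B. Cooper and S. Palakurthi, "Heterogeneous-server loss systems with ordered entry: An anomaly," *Oper. Res. Lett.*, vol. 8, 1989.

[9] A. M. Bedewy, Y. Sun, and N. B. Shroff, "Minimizing the Age of Information through queues," arXiv:1709.04956.

[10] A. Bhati, S. R. B. Pillai, and R. Vaze, "On the Age of Information of a queuing system with heterogeneous servers," arXiv:2109.05752.

[11] N. Akar, I. Cosandal, and S. Ulukus, "Age of Information with age-dependent server selection," arXiv:2512.18457.

[12] Y. Feng, N. Akar, Z. Chen, and M. Motani, "Absorbing Markov chain-based analysis of Age of Information in discrete-time dual-queue systems," arXiv:2509.23360.
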